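# Soft regression trees: the depth required by single leaf node predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A soft regression tree can predict by averaging all its leaf regressions with the routing probabilities or, as in the SRT variant of Consolo, Amaldi and Manno, by following a single path. We determine the depth that an SRT needs to reproduce the averaged prediction of a tree of depth $D$, with leaf outputs in $[-1,1]$, within root mean square error $\varepsilon$. All bounds concern the worst case over the target tree and the number of features. For fixed $\varepsilon\in(0,1)$ and the worst input distribution, the least depth is $\lceil(1/\varepsilon-1)^2\rceil D$, up to an additive constant depending only on $\varepsilon$. It is attained by stacking trees, the operation behind the universal approximation theorem for SRTs. For inputs uniform on the cube, we determine the least depth up to an absolute constant factor for all $D\ge2$ and $\varepsilon\le1/8$. Finally, on binary features, the factor $\lceil(1/\varepsilon-1)^2\rceil$ cannot be lowered by taking the splits and the level sets of the leaf models from any family of $2^{\mathrm{poly}(D)}$ sets.

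## 1. Introduction

Soft decision trees replace the threshold tests of ordinary trees with sigmoid functions, so that their parameters can be trained by nonlinear optimization. In the traditional model, every input vector reaches every leaf node with positive probability, and the prediction is the corresponding weighted sum of the leaf outputs (Suárez and Lutsko, 1999; Blanquero et al., 2022). A prediction therefore involves the whole tree.

Consolo et al. (2025) proposed a variant, called SRT, in which the input vector follows the more probable branch at each node and only one leaf regression is evaluated. A prediction then involves a single path, a property known as conditional computation. They obtained better accuracy than with traditional soft trees of the same depth on most of their datasets. They also stated a universal approximation theorem, whose proof represents a sum of two trees by stacking copies of one under the other. The theorem gives no bound on the depth. Since depth is the cost of a single leaf prediction, it is natural to ask how deep an SRT must be to replace a traditional soft tree, and whether anything does better than stacking.

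In this work, we answer both questions for traditional trees of depth $D$ with leaf outputs in $[-1,1]$. We measure the root mean square error, in the worst case over the target tree and the number of features.

- For the worst input distribution and fixed $\varepsilon\in(0,1)$, error $\varepsilon$ requires depth $\lceil(1/\varepsilon-1)^2\rceil D-O_\varepsilon(1)$, and stacking attains $\lceil(1/\varepsilon-1)^2\rceil D$. As $D$ grows, the worst-case error of an SRT of depth $D$ tends to $1/2$, and depth $1.99D$ has the same limit.
- For inputs uniform on the cube, $D\ge2$ and $\varepsilon\le1/8$, the least depth is of order $\min\{\varepsilon^{-2},2^D\}(1+|D-\log_2\varepsilon^{-2}|)$.
- For fixed $\varepsilon$, the factor in the first result persists on binary features, under a distribution within a constant factor of uniform. This holds even if splits and leaf models come from any prescribed class of VC dimension polynomial in $D$.

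Section 2 reviews related work. Section 3 defines the problem and gives the upper bound. Section 4 presents the three lower bounds, and Section 5 collects some final remarks. The proofs are in the Appendices.

## 2. Previous work

Traditional soft trees are hierarchical mixtures of experts (Jordan and Jacobs, 1994) and can be viewed as averages of deterministic trees. Vidal and Schiffer (2020) represent a tree ensemble exactly by one univariate tree, whose depth is at most the sum of the depths. Cattaneo et al. (2024) show that oblique trees of depth $n$ approximate sums of ridge functions of bounded total variation with squared error $O(1/n)$.

The closest work is that of Blanc et al. (2019) on randomized query algorithms. In our notation, they show that an average of depth-$D$ trees on binary features is approximated within $\varepsilon$ by a tree of depth $O(D/\varepsilon^2)$, and that this order is necessary. Their upper bound samples and stacks trees, as does Lemma 2.1 of Blanc et al. (2021). Their lower bound concerns univariate splits and constant leaves and leaves the constant unspecified. It does not transfer directly to SRTs: one linear leaf computes the mean of any number of binary features, and $\lceil\log_2(d+1)\rceil$ oblique splits compute the parity of $d$ of them. To the best of our knowledge, the exact factor obtained here is new even for univariate trees.

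Our proofs use several known ideas. The constant $1/(1+\sqrt m)$, with its estimator and prior, comes from minimax estimation of a binomial mean (Hodges and Lehmann, 1950). The use of widely separated scales against linear tests is in the spirit of Moran et al. (1985). The proof of Theorem 3 uses a simple form of the partitions of Göös et al. (2017) and is related to the presampling argument of Unruh (2007).

For Theorem 2, we use the inner product function as in Chor and Goldreich (1988), and we reveal two groups of variables in opposite orders as in Barak et al. (2010). Sawettamalya and Yu (2026) and Wang (2026) prove direct sum theorems for variance in communication protocols, with additive losses. Claim 2 below is a relative of their results for independent inputs. It measures variance modulo additive functions, which covers linear leaves and avoids the additive losses.

## 3. Weighted and single leaf node predictions

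### 3.1. The two models and the approximation problem

Input vectors belong to $[0,1]^p$, and $\log$ denotes the base 2 logarithm. A soft tree of depth $D$ is a complete binary tree with branch nodes $\tau_B$ and leaf nodes $\tau_L$. Each $t\in\tau_B$ carries an affine function $a_t$ and sends $x$ to the left with probability $\sigma(a_t(x))$, where $\sigma(u)=1/(1+e^{-u})$. Each $t\in\tau_L$ carries an affine function $\ell_t$. Let $P_t(x)$ be the product of the branch probabilities on the path to $t$.

We consider two classes of functions.

- $\mathbb W_D$ contains the weighted predictions $f=\sum_{t\in\tau_L}P_t\ell_t$ of the trees of depth $D$ with $|\ell_t|\le1$ on $[0,1]^p$.
- $\mathbb M_n$ contains the predictions of the SRTs of depth $n$. The input goes left at $t$ exactly when $a_t(x)\ge0$, and the output is the regression of the leaf reached. No restriction is placed on the parameters.

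Both classes increase with the depth. For a distribution $\nu$ on $[0,1]^p$, let $\|\cdot\|_\nu$ be the $L^2(\nu)$ norm, and define

$$
\Delta(D,n)=\sup_{p,\ \nu,\ f\in\mathbb W_D}\ \inf_{h\in\mathbb M_n}\|f-h\|_\nu,
\qquad
n^*(D,\varepsilon)=\min\{n\ge0:\Delta(D,n)\le\varepsilon\}.
$$

We write $\Delta_{\rm u}$ and $n^*_{\rm u}$ when $\nu$ is required to be uniform on $[0,1]^p$.

Our examples are averages. If $K=2^\kappa$ and $g_1,\dots,g_K\in\mathbb W_{D-\kappa}$, then

$$
F=\frac1K\sum_{k=1}^K g_k \tag{1}
$$

belongs to $\mathbb W_D$: set $a_t=0$ on the first $\kappa$ levels and attach the $K$ trees below. We may also take for $g_k$ deterministic trees of depth at most $D-\kappa$ with outputs $\pm1$, provided that $\nu$ gives no mass to their splitting hyperplanes. Indeed, multiplying their splitting functions by $\lambda\to\infty$ shows that $F$ is then an $L^2(\nu)$ limit of members of $\mathbb W_D$. In both cases, $\inf_{h\in\mathbb M_n}\|F-h\|_\nu\le\Delta(D,n)$, and likewise for $\Delta_{\rm u}$ when $\nu$ is uniform.

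### 3.2. An upper bound by stacking

We sample $m$ deterministic trees from the soft tree, stack them and slightly shrink their average. When $m$ is large, the sampled trees visit the same nodes and can share their tests. Appendix A contains the proof of the resulting bound.

**Proposition 1.** *Let $D,m\ge1$ be integers. Then $\Delta(D,n)\le1/(1+\sqrt m)$ whenever*

$$
n\ge mD\qquad\text{or}\qquad n\ge\min\{m,2^D\}\,\bigl(5+|D-\log m|\bigr).
$$

The same sampling shows that the probability-weighted training error of an SRT of depth $n$ is an average of squared errors of members of $\mathbb M_n$. Hence the lower bounds below, once squared, also apply to that objective with responses $y=f(x)$.

## 4. Lower bounds

### 4.1. The exact depth factor

The first result, proved in Appendix B, shows that a tree gains essentially nothing from an additional sample until it has almost $D$ additional levels.

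**Theorem 1.** *Let $m,\kappa\ge0$ be integers with $m<2^\kappa$. If $0\le n<(m+1)(D-\kappa-1)$, then*

$$
\Delta(D,n)\ge\frac{\sqrt{1-m2^{-\kappa}}}{1+\sqrt m}.
$$

The example has $2^\kappa(D-\kappa)$ features, univariate splits, constant leaves and a finitely supported input distribution. Combining Theorem 1 with Proposition 1 gives the following.

**Corollary 1.**

*(i) For $\varepsilon\in(0,1)$, let $m_\varepsilon=\lceil(1/\varepsilon-1)^2\rceil$. There is a constant $C_\varepsilon$ such that, for all $D\ge1$,*

$$
m_\varepsilon D-C_\varepsilon\le n^*(D,\varepsilon)\le m_\varepsilon D.
$$

*(ii) For every real $r\ge0$,*

$$
\lim_{D\to\infty}\Delta(D,\lfloor rD\rfloor)=\frac1{1+\sqrt{\lfloor r\rfloor}}.
$$

*(iii) If $\varepsilon\to0$ and $D-\log\varepsilon^{-2}\to\infty$, then*

$$
n^*(D,\varepsilon)=(1+o(1))\,\varepsilon^{-2}\,(D-\log\varepsilon^{-2}).
$$

For instance, taking $m=80$ and $\kappa=13$ in Theorem 1 gives $81(D-14)\le n^*(D,0.1)\le81D$.

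### 4.2. Uniformly distributed inputs

In the proof of Theorem 1, the features take values on widely separated scales. The next result shows that this affects only the constant factor. It also covers errors that are exponentially small in $D$. Let

$$
\Phi(D,\varepsilon)=\min\{\varepsilon^{-2},2^D\}\,\bigl(1+|D-\log\varepsilon^{-2}|\bigr).
$$

**Theorem 2.** *There is an absolute constant $c>0$ such that, for all $D\ge2$ and $0<\varepsilon\le1/8$,*

$$
c\,\Phi(D,\varepsilon)\le n^*_{\rm u}(D,\varepsilon)\le n^*(D,\varepsilon)\le12\,\Phi(D,\varepsilon).
$$

Thus the depth grows like $D/\varepsilon^2$ at moderate accuracy and reaches order $2^D$ at $\varepsilon=2^{-D/2}$. Beyond that point, it grows at a rate of order $2^D$ levels per bit of accuracy. The proof is in Appendix C.

### 4.3. More general splitting rules and leaf models

One might hope to save depth by making each node more powerful. Let $\mathcal G$ be a family of subsets of $\{0,1\}^p$ that includes the empty set and the whole cube. A *$\mathcal G$-tree* is a deterministic tree in which every branch node tests membership in a set of $\mathcal G$, and every leaf carries a real function $\ell$ whose level sets $\{\ell\ge c\}$ all belong to $\mathcal G$.

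**Theorem 3.** *Fix integers $m\ge0$, $q\ge1$ and a number $\delta\in(0,1)$. Let $K=2^\kappa$ be the least power of two with $m\le\delta K$. There are constants $C$ and $D_0$ with the following property.*

*Let $D\ge D_0$, $p=K(D-\kappa)$ and $|\mathcal G|\le2^{D^q}$. Then there exist $f\in\mathbb W_D$ and a distribution $\nu$ on $\{0,1\}^p$, with $1/C\le2^p\nu(x)\le C$ for all $x$, such that every $\mathcal G$-tree $h$ of depth at most $(m+1)(D-(q+5)\log D)$ satisfies*

$$
\|f-h\|_\nu\ge\frac{1-\delta}{1+\sqrt m}.
$$

The target and the distribution may depend on $\mathcal G$. By Sauer's lemma, a class of VC dimension $v$ induces at most $(2^p+1)^v$ subsets of $\{0,1\}^p$. The theorem therefore covers SRTs, polynomial splits and leaves of fixed degree, and any other class of VC dimension polynomial in $D$. For each of them and fixed $\varepsilon\in(0,1)$, taking $m=m_\varepsilon-1$ and $\delta$ small shows that depth $m_\varepsilon D-O(\log D)$ is necessary. The proof is in Appendix D.

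## 5. Concluding remarks

We determined the worst-case depth cost of replacing the weighted predictions of a soft tree by single leaf node predictions. At fixed accuracy, stacking is optimal up to an additive constant, and richer nodes of polynomial VC dimension can save only $O(\log D)$ levels.

These are statements about representation, with a number of features that grows with $D$. They do not conflict with the experiments of Consolo et al. (2025) at depths 2 and 3, but they show that the accuracy observed there cannot be guaranteed at equal depth in general.

Under the uniform distribution, we obtained the least depth only up to a constant factor. Finding the exact factor in that case is left for future work, as is the dependence on a prescribed number of features.

## Appendix A. Proof of the upper bound

Fix $f\in\mathbb W_D$ and $\nu$. Draw independent variables $\xi_{it}$ with distribution function $\sigma$, for $i=1,\dots,m$ and $t\in\tau_B$. Let $h_i$ be the deterministic tree that has the leaf regressions of $f$ and goes left at $t$ when $a_t(x)\ge\xi_{it}$.

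For each $x$, the values $h_i(x)\in[-1,1]$ are independent with mean $f(x)$. Set $h=(m+\sqrt m)^{-1}\sum_i h_i$. Adding the squared bias and the variance gives

$$
\mathbb E\,(h(x)-f(x))^2\le\frac{f(x)^2}{(1+\sqrt m)^2}+\frac{1-f(x)^2}{(1+\sqrt m)^2}=\frac1{(1+\sqrt m)^2}.
$$

Thus $\|f-h\|_\nu\le1/(1+\sqrt m)$ for some choice of the thresholds. Once the $m$ leaves reached by $x$ are known, $h$ is a known affine function. Stacking the $m$ trees therefore shows that $h\in\mathbb M_{mD}$.

For the second bound, advance all $m$ trees one level at a time. If $j_t$ of them are at node $t$, a binary search among their thresholds routes them all with $\lceil\log(j_t+1)\rceil\le j_t$ splits. Hence level $l\in\{0,\dots,D-1\}$ costs at most $m$ splits. If $2^l\le m$, concavity of the logarithm also bounds its cost by

$$
2^l\bigl(1+\log(1+m2^{-l})\bigr)\le2^l(2+\log m-l).
$$

Use this estimate for $l<l_0=\min\{D,\lfloor\log m\rfloor\}$. The total is at most

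$$
2^{l_0}(4+\log m-l_0)+m(D-l_0).
$$

For $m\ge2^D$, this equals $2^D(4+\log m-D)$. For $m<2^D$, put $s=\log m-l_0\in[0,1)$. Since $(4+s)2^{-s}\le4$, the total is at most $m(5+D-\log m)$. ∎

## Appendix B. Proof of the exact depth factor

### B.1. A lemma on subcubes

For $b\in\{\pm1\}^K$, let $\bar b$ be the mean of its coordinates. A subcube is obtained by fixing some coordinates. We write $\mathbb E_Q$ for the uniform average over a set $Q$, and $\mathbb E$ for the uniform average over the whole cube.

**Lemma 1.** *Let $0\le m<K$. There are functions $\rho\ge0$ and $\psi$ on $\{\pm1\}^K$ with*

$$
\mathbb E\rho=1,\qquad \mathbb E\psi\ge\frac{1-m/K}{(1+\sqrt m)^2},
$$

*such that, for every subcube $Q$ with at most $m$ fixed coordinates and every $c\in\mathbb R$,*

$$
\mathbb E_Q\bigl[\rho(b)(\bar b-c)^2\bigr]\ge\mathbb E_Q\psi. \tag{2}
$$

*Moreover, $\rho>0$ if $m\ge1$ or $K=1$.*

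**Proof.** For $m=0$, take $\psi=1$ and let $\rho$ be the density of the uniform distribution on the two constant vectors.

For $m\ge1$, put $\gamma=\sqrt m$. Let $(1+\theta)/2$ have distribution $\mathrm{Beta}(\gamma/2,\gamma/2)$ and, given $\theta$, let the $b_k$ be independent signs with mean $\theta$. Let $\rho>0$ be the density of $b$ with respect to the uniform distribution, and write $\mathbb E^\rho$ for expectation under this law.

Suppose first that $Q$ fixes exactly $m$ coordinates. By symmetry of $\rho$, the minimum over $c$ of the left side of (2) is a symmetric function $\varphi$ of the $m$ fixed signs, and does not depend on their positions. The elementary symmetric polynomials $\mathsf e_0,\dots,\mathsf e_m$ are a basis of the symmetric functions of $m$ signs, so we can write $\varphi=\sum_j c_j\mathsf e_j$.

Define $\psi=\sum_jc_j\mathsf e_j(b_1,\dots,b_K)$. Every monomial containing a free coordinate averages to zero on $Q$. Hence $\mathbb E_Q\psi$ equals $\varphi$ evaluated at the fixed signs, which proves (2). A subcube with fewer fixed coordinates is a disjoint union of such subcubes, so (2) holds for it too.

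Averaging over the subcubes that fix $b_1,\dots,b_m$ gives

$$
\mathbb E\psi=\mathbb E^\rho\,\mathrm{Var}(\bar b\mid b_1,\dots,b_m).
$$

Let $S_j=b_1+\dots+b_j$. Since $\mathbb E^\rho\theta^2=1/(\gamma+1)$ and the posterior mean of $\theta$ given $b_1,\dots,b_m$ is $S_m/(m+\gamma)$, we have

$$
\mathbb E^\rho S_j^2=\frac{j(j+\gamma)}{\gamma+1},
\qquad
\mathbb E^\rho[\bar b\mid b_1,\dots,b_m]=\frac{(K+\gamma)S_m}{K(m+\gamma)}.
$$

Using $m+\gamma=\gamma(\gamma+1)$, we obtain

$$
\mathbb E\psi=\frac{K+\gamma}{K(\gamma+1)}-\frac{(K+\gamma)^2m}{K^2(m+\gamma)(\gamma+1)}
=\frac{(1+\gamma/K)(1-m/K)}{(1+\gamma)^2}.\qquad∎
$$

### B.2. Proof of Theorem 1

Put $K=2^\kappa$, $d=D-\kappa$ and $p=Kd$. The assumption on $n$ implies $d\ge2$.

Divide $s\in\{\pm1\}^p$ into $K$ blocks of $d$ signs, and let $b_k(s)$ be the product of the signs in block $k$. Give $s$ the density $\rho(b(s))$ with respect to the uniform distribution. Independently, draw $i_1,\dots,i_p$ independent and uniform in $\{1,\dots,T\}$. Let $\nu$ be the distribution of the vector

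$$
x_j=\tfrac12+s_j\zeta_j,\qquad \zeta_j=\tfrac12(p+1)^{-2i_j}.
$$

Each $b_k$ is computed by a tree of depth $d$ with splits $x_j\ge1/2$. Thus $F(x)=\bar b(s)$ has the form (1).

Fix $h\in\mathbb M_n$. Each of its splitting functions can be written as $c_0+\sum_jc_j\zeta_js_j$. Call $|c_0|,|c_1|\zeta_1,\dots,|c_p|\zeta_p$ its weights. Say that $\zeta$ is *good* if, at every branch node, no two nonzero weights have a ratio in $[1/p,p]$.

For a given pair of weights, at least one involves some $\zeta_j$. Given the other weight, at most one value of $i_j$ puts the ratio in that interval, because $(p+1)^2>p^2$. Therefore $\zeta$ is good with probability at least $1-2^n(p+1)^2/T$.

Fix a good $\zeta$. At each branch node, either all weights vanish or the largest exceeds the sum of the others. Every split is consequently constant or tests one sign $s_j$. The nonempty leaves partition $\{\pm1\}^p$ into subcubes with at most $n$ fixed signs, and $h$ is affine in $s$ on each of them.

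In such a subcube, call a block *spent* if at least $d-1$ of its signs are fixed. There are at most $m$ spent blocks, since $n<(m+1)(d-1)$. Subdivide further by fixing the remaining signs of the spent blocks, and let $L$ be one of the resulting subcubes.

When $s$ is uniform on $L$, the vector $b(s)$ is uniform on a subcube $Q$ with at most $m$ fixed coordinates. Each free sign is independent of $b(s)$, because its block contains another free sign. Hence $\mathbb E_L[h\mid b]$ is a constant $c$. Jensen's inequality and (2) give

$$
\mathbb E_L\bigl[\rho(b)(\bar b-h)^2\bigr]\ge\mathbb E_Q\bigl[\rho(b)(\bar b-c)^2\bigr]\ge\mathbb E_Q\psi=\mathbb E_L\psi(b(s)).
$$

Averaging over $L$ shows that the squared error, conditional on $\zeta$, is at least $\mathbb E\psi$. Consequently, for every $h\in\mathbb M_n$,

$$
\|F-h\|_\nu^2\ge\Bigl(1-\frac{2^n(p+1)^2}{T}\Bigr)\mathbb E\psi.
$$

Letting $T\to\infty$ completes the proof. ∎

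### B.3. Proof of Corollary 1

All upper bounds follow from Proposition 1, with $m=m_\varepsilon$ in (i), $m=\lfloor r\rfloor$ in (ii), and $m=\lceil\varepsilon^{-2}\rceil$ in (iii). For $r<1$, use $h=0$.

(i) Take $m=m_\varepsilon-1$, so that $1/(1+\sqrt m)>\varepsilon$. For some $\kappa$ depending only on $\varepsilon$, the bound in Theorem 1 exceeds $\varepsilon$. Hence $n^*\ge m_\varepsilon(D-\kappa-1)$.

(ii) Take $m=\lfloor r\rfloor$. For fixed $\kappa$ and large $D$, we have $rD<(m+1)(D-\kappa-1)$. Apply Theorem 1 and then let $\kappa\to\infty$.

(iii) Put $M=\varepsilon^{-2}$ and fix $\delta\in(0,1/2)$. Take $m=\lfloor(1-2\delta)M\rfloor$ and $\kappa=\lceil\log(M/\delta)\rceil$. For large $M$, the bound in Theorem 1 exceeds $\varepsilon$. Thus

$$
n^*\ge(1-2\delta)M\bigl(D-\log M-\log(1/\delta)-2\bigr),
$$

and $\delta$ is arbitrary. ∎

## Appendix C. Proof of the bound for uniform inputs

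The upper bound in Theorem 2 follows from Proposition 1 with $m=\lceil\varepsilon^{-2}\rceil$.

For the lower bound, write $x=(u,v)$, with $u=(u_1,\dots,u_K)$, $v=(v_1,\dots,v_K)$ and $u_k,v_k\in[0,1]^d$. Throughout, $x$ is uniform on the cube. A *rectangle* is a set $A\times B$, where $A$ constrains only $u$ and $B$ only $v$.

**Claim 1.** *For $h\in\mathbb M_n$, there is a countable partition of the cube, up to a null set, into rectangles $R$ of positive volume, each contained in one leaf of $h$, such that*

$$
\sum_R\mathrm{vol}(R)\log\frac1{\mathrm{vol}(R)}\le8n.
$$

**Proof.** We use the standard halving procedure for comparing two independent numbers. On a rectangle $A\times B$, a split has the form $\alpha(u)\ge\beta(v)$. Using a median $\alpha_0$, divide $A$ into sets $A^-,A^+$ of equal volume on which $\alpha\le\alpha_0$ and $\alpha\ge\alpha_0$, respectively. Divide $B$ in the same way, using a median $\beta_0$ of $\beta$.

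If $\alpha_0\ge\beta_0$, the test is true throughout $A^+\times B^-$. Otherwise, it is false throughout $A^-\times B^+$. Keep that quarter and repeat on the other three.

A uniform point of $A\times B$ takes a geometric number of rounds with mean 4, and each round divides the volume of its rectangle by 4. Applying the procedure level by level therefore adds 8 per level to the expectation of $\log(1/\mathrm{vol}(R))$. ∎

For a random vector $U$ with density $\phi$ on $[0,1]^d$, let $I(U)=\int\phi\log\phi\ge0$. For a bounded function $g$, define

$$
\Lambda_g(s)=\inf\ \mathbb E\bigl(g(U,V)-\alpha(U)-\beta(V)\bigr)^2.
$$

The infimum is over independent $U,V$ with $I(U)+I(V)\le s$ and over all square integrable $\alpha(U),\beta(V)$. This quantity is nonincreasing in $s$.

**Claim 2.** *If $F=K^{-1}\sum_kg(u_k,v_k)$ and $h\in\mathbb M_n$, then*

$$
\|F-h\|^2\ge\frac{\Lambda_g(16n/K)}{2K}.
$$

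**Proof.** Condition on a rectangle $R$ of Claim 1. Then $u$ and $v$ are independent, and $h$ is the sum of a function of $u$ and a function of $v$. On $L^2(R)$, consider the orthogonal projections

$$
\partial_kw=\mathbb E[w\mid u_{\ge k},v]-\mathbb E[w\mid u_{>k},v],
\qquad
\partial'_kw=\mathbb E[w\mid u,v_{\le k}]-\mathbb E[w\mid u,v_{<k}].
$$

They commute by independence, and $\partial_k\partial_l=0$ for $k\ne l$. Thus the $\Pi_k=\partial_k\partial'_k$ are projections onto mutually orthogonal subspaces.

The projection $\Pi_k$ annihilates every function of $(u_{>k},v)$ and every function of $(u,v_{<k})$. It therefore annihilates $h$ and all the terms $g(u_l,v_l)$ with $l\ne k$. Bessel's inequality yields

$$
K^2\,\mathbb E_R(F-h)^2\ge\sum_{k=1}^K\mathbb E_R\bigl(\Pi_kg(u_k,v_k)\bigr)^2. \tag{3}
$$

Now condition also on $(u_{>k},v_{<k})$. The blocks $u_k,v_k$ remain independent. Let $I_k$ be the sum of the values of $I$ for their two conditional laws. Expanding the product $\partial_k\partial_k'$ shows that $\Pi_kg(u_k,v_k)$ has the form $g(u_k,v_k)-\alpha(u_k)-\beta(v_k)$. Its conditional second moment is thus at least $\Lambda_g(s)$ whenever $I_k\le s$.

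The chain rule for densities, applied to $u$ in decreasing order and to $v$ in increasing order, gives

$$
\sum_k\mathbb E_RI_k=\log\frac1{\mathrm{vol}(R)}.
$$

For a uniform point $x$ and a uniform index $k$, Claim 1 therefore gives $\mathbb EI_k\le8n/K$. By Markov's inequality, $I_k\le16n/K$ with probability at least $1/2$. Averaging (3) over $R$ proves the claim. ∎

**Claim 3.**

*(a) Let $d\ge64$ and $g(u,v)=(-1)^{\langle\hat u,\hat v\rangle}$, where $\hat u\in\{0,1\}^d$ indicates the coordinates of $u$ that are at least $1/2$. Then $\Lambda_g(d/16)\ge1/16$.*

*(b) Let $d=1$ and $g(u,v)=\tanh u\,\tanh v$. Then $\Lambda_g(s)\ge2^{-16-2s}$.*

**Proof.** Let $U',V'$ be independent copies of $U,V$, and put

$$
\Gamma=g(U,V)-g(U',V)-g(U,V')+g(U',V').
$$

Subtracting $\alpha+\beta$ from $g$ leaves $\Gamma$ unchanged. By the triangle inequality, $\mathbb E(g-\alpha-\beta)^2\ge\mathbb E\Gamma^2/16$.

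(a) Call a value of $\hat U$ *heavy* if its probability exceeds $2^{-3d/4}$, and let $w$ be the probability that $\hat U$ is heavy. The heavy values correspond to a set of volume at most $2^{-d/4}$. Data processing for relative entropy gives $I(U)\ge wd/4-1$. With $w'$ defined likewise for $\hat V$,

$$
w+w'\le\frac{4(d/16+2)}d\le\frac38.
$$

The product of the four terms of $\Gamma$ is $(-1)^{\langle\hat U+\hat U',\hat V+\hat V'\rangle}$. For fixed $U',V'$, this is an entry of a Hadamard matrix of operator norm $2^{d/2}$. After removal of the heavy values, both probability vectors have Euclidean norm at most $2^{-3d/8}$. The expectation of the product is therefore at most $3/8+2^{-d/4}<1/2$.

It follows that the product equals $-1$ with probability at least $1/4$. In that event $|\Gamma|=2$, so $\mathbb E\Gamma^2\ge1$.

(b) Here $\Gamma=(\tanh U-\tanh U')(\tanh V-\tanh V')$, and $\tanh'\ge0.4$ on $[0,1]$. Since the Gaussian maximizes entropy for a given variance, $\mathrm{Var}\,U\ge4^{-I(U)}/(2\pi e)$ (Cover and Thomas, 2006), and similarly for $V$. Hence

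$$
\frac{\mathbb E\Gamma^2}{16}\ge\frac{4\,(0.4)^4}{16\,(2\pi e)^2}\,4^{-s}\ge2^{-16-2s}.\qquad∎
$$

The function in (a) is computed by a deterministic tree of depth $2d$. The function in (b) belongs to $\mathbb W_2$, because $\tanh u=2\sigma(2u)-1$. For $K=2^\kappa$, the construction (1) and Claims 2 and 3 give

$$
\Delta_{\rm u}(D,n)^2\ge\frac1{32K}\qquad\text{if }d\ge64,\ \ \kappa+2d\le D,\ \ n\le\frac{Kd}{256}, \tag{4}
$$

$$
\Delta_{\rm u}(D,n)^2\ge\frac{2^{-17-32n/K}}K\qquad\text{if }\kappa\le D-2. \tag{5}
$$

Let $n=n^*_{\rm u}(D,\varepsilon)$ and $L=\log\varepsilon^{-2}\ge6$. We distinguish three cases.

1. *$D\ge L+128$.* Take $\kappa=\lfloor L\rfloor-6$ and $d=\lfloor(D-\kappa)/2\rfloor$. Then $d\ge(1+D-L)/2\ge64$ and $1/(32K)>\varepsilon^2$. By (4), $n>Kd/256\ge2^{-16}\Phi$.

2. *$D<L+128$ and $L\ge18$.* Take $\kappa=\min\{D-2,\lfloor L\rfloor-18\}$. Since $L-\kappa\ge18$, (5) gives
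$$
n\ge\frac{K(L-\kappa-17)}{32}\ge\frac{K(L-\kappa)}{576}.
$$
Moreover, $K\ge2^{-19}\min\{2^L,2^D\}$ and $L-\kappa\ge\max\{18,L-D+2\}\ge(1+|D-L|)/8$. Thus $n\ge2^{-32}\Phi$.

3. *$D<L+128$ and $L<18$.* Then $\Phi\le2^{26}$, so it suffices to show that $n\ge1$. The function $\mathrm{sign}(x_1-\frac12)\,\mathrm{sign}(x_2-\frac12)$ has the form (1), has norm 1, and is orthogonal to all affine functions. Hence $\Delta_{\rm u}(D,0)=1>\varepsilon$.

This proves Theorem 2. ∎

## Appendix D. Proof of the bound for general splitting rules

Put $d=D-\kappa$ and write $x=(z_1,\dots,z_K)$, with $z_k\in\{0,1\}^d$. Asymptotic notation refers to $D\to\infty$ with $m,q,\delta$ fixed, uniformly in $\mathcal G$ and in the approximating tree.

Our target takes values in $[-1,1]$, so clipping the leaf functions to this interval does not increase the error. Rounding them down to the grid $\{-1+2j/D\}$ changes the error by at most $2/D$ and costs $\lceil\log(D+1)\rceil$ further splits from $\mathcal G$. It therefore suffices to consider trees with constant leaves in $[-1,1]$ and depth

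$$
n'\le(m+1)(D-(q+5)\log D)+\log D+2\le(m+1)D.
$$

Their leaves belong to the family $\mathcal C$ of intersections of at most $(m+1)D$ members of $\mathcal G$ or their complements. Note that $\log|\mathcal C|=O(D^{q+1})$.

Set $\eta=D^{-q-2}$. A nonempty set $R$ is *regular*, with index set $I$, if $|I|\le m$, the blocks indexed by $I$ are constant on $R$, and

$$
|R\cap\{z_k=w\}|\le\eta|R|\qquad\text{for all }k\notin I,\ w\in\{0,1\}^d.
$$

**Claim 4.** *Every set in $\mathcal C$ can be partitioned into regular pieces and a remainder of uniform measure at most $(p\eta^{-1}2^{-d})^{m+1}$.*

**Proof.** Apply the following recursive procedure to $(R,I)$, starting from the given set and $I=\emptyset$.

If $|I|=m+1$, put $R$ in the remainder. Otherwise, as long as some $k\notin I$ and $w$ violate the inequality above, apply the procedure to $(R\cap\{z_k=w\},I\cup\{k\})$ and delete that subset from $R$. What is left, if nonempty, is regular.

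Each deletion multiplies $|R|$ by less than $1-\eta$. Since $2^p(1-\eta)^{p/\eta}<1$, each call makes at most $p/\eta$ deletions. Thus at most $(p/\eta)^{m+1}$ sets enter the remainder. Each has $m+1$ fixed blocks and hence measure at most $2^{-(m+1)d}$. ∎

Fix these partitions. For large $D$, the whole cube is regular with $I=\emptyset$, and we keep it as a single piece. The remainders of all the leaves of any one tree have total measure at most

$$
2^{n'}(p\eta^{-1}2^{-d})^{m+1}\le4D\,(K^2D^{-2})^{m+1}=o(1). \tag{6}
$$

**Claim 5.** *For large $D$, there are functions $g_k:\{0,1\}^d\to\{\pm1\}$ with the following property. Let $G(x)=(g_k(z_k))_{k\le K}$. For each regular piece $R$, with index set $I$, let $Q_R$ be the subcube of $\{\pm1\}^K$ whose coordinates in $I$ are fixed to their values under $G$ on $R$. Then, for every function $\chi$,*

$$
\bigl|\mathbb E_R\chi(G)-\mathbb E_{Q_R}\chi\bigr|\le2^KD^{-1/4}\max|\chi|. \tag{7}
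$$

**Proof.** Choose all the values $g_k(w)$ independently and uniformly. Fix a piece $R$, a nonempty set $J$ of indices disjoint from $I$, and $k\in J$. Given the other functions,

$$
\mathbb E_R\prod_{j\in J}g_j(z_j)=\sum_wc_w\,g_k(w),
\qquad
|c_w|\le\frac{|R\cap\{z_k=w\}|}{|R|}.
$$

Regularity gives $\sum_wc_w^2\le\eta$. By Hoeffding's inequality, the absolute value of this sum exceeds $D^{-1/4}$ with probability at most $2\exp(-D^{q+3/2}/2)$.

There are at most $|\mathcal C|\,2^{p+K}=\exp(O(D^{q+1}))$ pairs $(R,J)$. Hence some choice of the $g_k$ makes all these sums at most $D^{-1/4}$ in absolute value. Expanding $\chi$ on $Q_R$ in products of the free coordinates gives (7). ∎

Take $\rho>0$ and $\psi$ from Lemma 1, and define

$$
F=\bar G,\qquad \nu(x)=\frac{2^{-p}\rho(G(x))}Z,
$$

where $Z$ is the normalizing constant. By (7) for the whole cube, $Z=1+o(1)$. The bounds on $2^p\nu(x)$ hold with $C=\max\rho/\min\rho$.

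Let $h$ be a tree as above, and let $R$ range over the regular pieces of its leaves. On each piece, $h$ is a constant in $[-1,1]$. Using first (7) and (2), and then (7) and (6), we obtain

$$
\begin{aligned}
Z\,\|F-h\|_\nu^2
&\ge\sum_R2^{-p}|R|\ \mathbb E_R\bigl[\rho(G)(\bar G-h)^2\bigr]\\
&\ge\sum_R2^{-p}|R|\ \mathbb E_{Q_R}\psi-o(1)\\
&=2^{-p}\sum_x\psi(G(x))-o(1).
\end{aligned}
$$

Applying (7) to the whole cube, the last expression is $\mathbb E\psi-o(1)$, which is at least $(1-\delta)/(1+\sqrt m)^2-o(1)$.

Finally, each $g_k$ is computed by a tree of depth $d$ that reads its block. Replace each test by a soft split with $a_t(x)=2(2x_j-1)\ln D$. It takes the wrong branch with probability at most $D^{-2}$. The construction (1) then gives $f\in\mathbb W_D$ with $|f-F|\le2/D$ on $\{0,1\}^p$. Since $\sqrt{1-\delta}>1-\delta$, Theorem 3 follows for all sufficiently large $D$. ∎
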